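\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Gf}{\G_{\mathrm{fb}}}
\newcommand{\chif}{\chi_{\mathrm{fb}}}
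\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\IM}{\mathrm{IM}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Src}{\mathrm{Src}}

\title{The Price of Feedback Is Quadratic:\\ Near-Optimal Experiment Design with Cycles and Latent Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many experiments are needed to learn the directed edges of a causal graph that may contain cycles and latent confounders. Existing nonparametric designs for cyclic graphs use at least $\zeta$ experiments, where $\zeta$ is the size of the largest strongly connected component, and $\zeta$ can equal the number $n$ of variables. We give an adaptive design that uses $O(\chi^2\log^5 n)$ experiments, where $\chi$ is the chromatic number of the unknown skeleton, whatever the degrees, the component sizes and the confounding. We also prove that the square is necessary, even without confounders. More precisely, if $\chif$ is the largest chromatic number of a strongly connected component, the optimal number of experiments is $\min\{\zeta,\chif^2\}$ for independence-based learning without confounders and $\min\{\zeta,\chif^2\}+\chi$ with them, up to polylogarithmic factors. With confounders, the lower bounds hold for methods that see entire interventional distributions. Finally, we show that the instance-wise competitive guarantees known for acyclic graphs have no cyclic counterpart: some graphs can be verified with four experiments but take $\Omega(n)$ experiments to find.
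\end{abstract}

\section{Introduction}

Experiments are the most reliable way to find out which variables of a system act directly on which others, and they are expensive. Experiment design asks how few of them determine the causal graph. For a directed acyclic graph (DAG) on $n$ variables without hidden common causes, $O(\log n)$ experiments suffice \citep{eberhardt2005,hauser2014}. Many systems have both cycles and hidden causes. In a cell, for example, transcripts give rise to proteins, proteins regulate transcription, and unmeasured factors act on both.

\citet{mokhtarian2023} introduced nonparametric experiment design for graphs with cycles. They proved that $\zeta+O(\log n)$ experiments suffice, where $\zeta$ is the size of the largest strongly connected component (SCC), and that a complete graph on $\zeta$ vertices requires $\zeta$. They listed latent confounders and instance-wise guarantees among their open problems. \citet{xu2025} have since allowed confounders, with bounds that again grow with the sizes of the SCCs. For a strongly connected graph, these guarantees are no better than the trivial design that spends one experiment on each variable. This leaves open whether a large feedback network is expensive because it is large, or only when it has some further structure.

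To see what one might hope for, suppose the skeleton is bipartite. If the two sides were known, two experiments would suffice: randomize one side and record which of its variables influence each variable on the other side. In general, a coloring of the skeleton with $\chi$ colors gives a design with $\chi$ experiments. But no coloring is known in advance, and in a cyclic model observational independences do not determine the skeleton. Moreover, a poorly chosen experiment may show only that everything influences everything. We prove that the cost of not knowing the coloring is a squaring of $\chi$. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item We give a three-stage adaptive design that learns all directed edges with $O(\chi^2\log^5 n)$ experiments, using only marginal independence tests and allowing arbitrary confounding (Theorem~\ref{thm:main}). The square applies only to $\chif$, the largest chromatic number of an SCC. For every class of graphs with bounded chromatic number, this replaces a linear guarantee by a polylogarithmic one.

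\item We prove that $\Omega(\chi^2/\log^2\chi)$ experiments are necessary for adaptive randomized algorithms (Theorem~\ref{thm:quadratic}). Together with a lower bound for confounded DAGs (Theorem~\ref{thm:linear}), this determines the optimal number of experiments for all values of $\zeta$, $\chif$ and $\chi$, up to polylogarithmic factors (Corollary~\ref{cor:minimax}). The dependence on $\chi$, which is at most logarithmic for unconfounded DAGs, becomes linear with confounders and quadratic with feedback.

\item We answer the question of instance-wise competitive guarantees negatively. In the model of \citet{mokhtarian2023}, the best possible ratio between the cost of finding a graph and the cost of verifying it is $\Theta(n)$ (Theorem~\ref{thm:ratio}). For DAGs it is $O(\log n)$.

\item Our design runs in polynomial time apart from calls to a graph coloring routine. We show that with confounders, any efficient design in turn yields an efficient coloring algorithm (Proposition~\ref{prp:hard}).
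\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
 & \textbf{No confounders} & \textbf{Latent confounders}\\
\midrule
\citet{mokhtarian2023} & $\zeta+O(\log n)$ & not covered\\
Upper bound & $O(\min\{\zeta,\chif^2\log^5 n\}+\log n)$ & $O(\min\{\zeta,\chif^2\log^5 n\}+\chi\log n)$\\
Lower bound & $\Omega(\min\{\zeta,\chif^2\}/\log^2 n)$ & $\Omega(\min\{\zeta,\chif^2\}/\log^2 n+\chi)$\\
\bottomrule
\end{tabular}
\caption{Number of experiments for learning all directed edges. The last two rows are proved here. The upper bounds hold for every graph and need no knowledge of its parameters. The lower bounds are worst-case over the graphs whose parameters are at most the given values.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects the bounds. Section~\ref{sec:prelim} describes the model. Section~\ref{sec:challenges} shows how confounding and feedback conceal edges and proves the gap between verification and search. Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:design} the design, and Section~\ref{sec:time} its computational cost. Related work is discussed in Section~\ref{sec:related} and open problems in Section~\ref{sec:conclusion}.

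\section{Preliminaries and Problem Description}\label{sec:prelim}

Throughout, $\V$ is a set of $n\ge2$ variables, $\ell=\lceil\log_2 n\rceil$, and $[k]=\{1,\dots,k\}$. We often use $e^{-\ell}\le 1/n$. The notation $\widetilde\Theta$ hides factors polylogarithmic in $n$.

\subsection{Preliminary Graph Definitions}

A directed graph (DG) $\G$ on $\V$ has no self-loops but may contain both $X\to Y$ and $Y\to X$. We write $\Pa(Y)$ for the parents of $Y$ and call $\{Y\}\cup\Pa(Y)$ the \emph{family} of $Y$. Every vertex is its own ancestor. The subgraph induced by $\K$ is $\G[\K]$. A set is \emph{independent} if it spans no edge, and a \emph{coloring} is a partition into independent sets. The least number of colors is $\chi=\chi(\G)$. The size of the largest SCC is $\zeta=\zeta(\G)$.

\begin{definition}[Feedback chromatic number]
The \emph{feedback subgraph} $\Gf$ has vertex set $\V$ and contains the edges of $\G$ whose endpoints lie in the same SCC. We put $\chif=\chi(\Gf)$.
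\end{definition}

Thus $\chif\le\min\{\chi,\zeta\}$, and $\chif=1$ exactly for DAGs. These parameters refer to the true skeleton. They differ from the chromatic number used by \citet{mokhtarian2023}, which belongs to a supergraph learned from observational data.

\subsection{Generative Model and Separation}

A structural causal model (SCM) has an equation $Y=f_Y(\Pa(Y),\bU^Y)$ for each $Y\in\V$, where $\bU^Y$ is a subset of a collection of independent exogenous variables. The parent sets define its causal graph $\G$. An exogenous variable that occurs in several equations is a \emph{latent confounder}. We consider \emph{simple} SCMs, in which every subsystem of equations has a unique solution once the remaining variables are fixed. Their interventional distributions are well defined \citep{bongers2021}.

A path is $d$-blocked by $\bZ$ if it has a collider that is not an ancestor of $\bZ$, or a non-collider in $\bZ$. For $\sigma$-blocking, that non-collider must in addition point, along the path, to a vertex in another SCC. For $r\in\{d,\sigma\}$, the independence model $\IM_r(\G)$ is the set of triples $(X,Y,\bZ)$ such that $\bZ$ $r$-blocks all paths between $X$ and $Y$. We use three known facts.

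\begin{enumerate}[label=(F\arabic*)]
\item $\IM_\sigma(\G)$ is determined by the SCCs of $\G$ together with, for each SCC, the set of its parents outside it \citep{mooij2020}.
\item In any DG, $\bZ$ $d$-separates $X$ and $Y$ if and only if it separates them in the undirected graph on the ancestors of $\{X,Y\}\cup\bZ$ obtained by turning the family of each such ancestor into a clique \citep{spirtes1995,forre2017}.
\item In a DAG the two separations agree. Given a topological order, $X\in\Pa(Y)$ if and only if $X$ precedes $Y$ and the other predecessors of $Y$ do not separate $X$ from $Y$ \citep{pearl2009}.
\end{enumerate}

\subsection{Intervention and Experiment}

An experiment replaces the equations of some variables by independent random values with full support. We name an experiment by its \emph{free set} $\W$, the set of variables that are \emph{not} intervened on. Its graph $\G^\W$ is obtained from $\G$ by deleting the edges into $\V\setminus\W$, and its distribution is $P^\W$. Passive observation is the experiment $\W=\V$.

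\begin{definition}[Response]
The \emph{response} of $Y\in\W$ to the experiment $\W$ is
\[
\bA_\W(Y)=\{X\in\V\setminus\W:\ X\text{ is an ancestor of }Y\text{ in }\G^\W\}.
\]
\end{definition}

For every $Y\in\W$, the definition gives
\begin{equation}\label{eq:response}
\Pa(Y)\subseteq\W\cup\bA_\W(Y),
\qquad\text{and}\qquad
\bA_\W(Y)=\Pa(Y)\ \text{ if }\ \Pa(Y)\cap\W=\varnothing .
\end{equation}

\subsection{Problem Description}

An algorithm knows $\V$, chooses experiments adaptively and possibly at random, and must output $\G$. There is no restriction on the size of an experiment. We consider two settings.

\begin{itemize}[leftmargin=*]
\item \textbf{Setting S (causal sufficiency).} There are no confounders, and the \emph{outcome} of experiment $\W$ is $\IM_r(\G^\W)$ for a fixed $r\in\{d,\sigma\}$. This is the model of \citet{mokhtarian2023}, whose two scenarios are the two values of $r$. All our results hold for both.
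\item \textbf{Setting L (latent confounders).} Confounding is arbitrary, and the outcome is the whole distribution $P^\W$. We assume only that $X\notin\W$ and $Y\in\W$ are dependent under $P^\W$ if and only if $X\in\bA_\W(Y)$.
\end{itemize}

An intervened variable has no parents and no confounders, so a path that starts there and has no collider is directed. Hence the assumption of Setting L holds whenever the interventional distributions are faithful. For the same reason, the outcome determines the responses in both settings, through marginal independences.

An algorithm \emph{learns a class of DGs with $\tau$ experiments} if, for every admissible model whose graph is in the class, with probability at least $2/3$ it outputs the graph after at most $\tau$ experiments.

\section{Challenges of Instance-wise Experiment Design}\label{sec:challenges}

We first prove two lemmas that limit what one experiment can reveal. We then use the second to show that a graph that is easy to verify can be hard to find.

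\subsection{Confounders Can Hide Everything but the Responses}

\begin{lemma}\label{lem:model}
For every DG $\G$ there is a simple SCM $\M_\G$ with graph $\G$, admissible in Setting L, such that each $P^\W$ depends on $\G$ only through the responses to $\W$.
\end{lemma}

\begin{proof}
Variable $Y$ takes a value $(t_Y,b_Y)\in[0,1]\times\{0,1\}^{\V\times[n]}$. The exogenous variables are keys $\theta_Y$, uniform on $[0,1]$, and bits $\pi_Y(X,j)$, which have mean $1/2$ for $j<n$ and mean $1/3$ for $j=n$. For $Z,X\in\V$ and $0\le j\le n$, abbreviate
\[
\mu_Z(X,j)=
\begin{cases}
\mathbf 1[Z=X\text{ and }t_Z>1/2] & \text{if } t_Z\ne\theta_Z,\\
0 & \text{if } t_Z=\theta_Z,\ j=0,\\
b_Z(X,j)\oplus\pi_Z(X,j) & \text{if } t_Z=\theta_Z,\ j\ge1 .
\end{cases}
\]
With the convention $\max\varnothing=0$, the equation of $Y$ is
\[
t_Y=\theta_Y,\qquad b_Y(X,j)=\pi_Y(X,j)\oplus\max_{Z\in\Pa(Y)}\mu_Z(X,j-1).
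\]
Any subsystem is solved uniquely by computing first the coordinates $t_Y$ and then the bits in increasing order of $j$. So the SCM is simple.

In experiment $\W$, almost surely $t_Z\ne\theta_Z$ exactly for $Z\notin\W$. By induction on $j$, a vertex $Y\in\W$ has $\mu_Y(X,j)=1$ if and only if $X\notin\W$, $t_X>1/2$, and $\G^\W$ has a directed path of length at most $j$ from $X$ to $Y$. In particular, all $\mu_Y(X,j)$ are functions of the intervened values. Given those values, the coordinates of the free variables are therefore independent, $t_Y$ is uniform, the bits with $j<n$ are fair, and
\[
b_Y(X,n)=\pi_Y(X,n)\oplus\mathbf 1[X\in\bA_\W(Y)\text{ and }t_X>1/2].
\]
This law involves only the responses. Since the intervened values are independent and have full support, $X\notin\W$ and $Y\in\W$ are dependent exactly when $X\in\bA_\W(Y)$. Taking $\W=\{Y\}$ shows that the equation of $Y$ depends on each of its parents.
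\end{proof}

All lower bounds in Setting L use the models $\M_\G$. In those proofs, equal responses therefore mean equal outcomes.

\subsection{Feedback Hides Individual Edges}

\begin{lemma}\label{lem:mask}
Let $\K\subseteq\W$, and let $\G_1,\G_2$ be DGs such that
\begin{enumerate}[label=(\roman*),nosep]
\item every vertex of $\W\setminus\K$ has the same parents in both graphs;
\item $\G_1[\K]$ and $\G_2[\K]$ are strongly connected;
\item a set of one or two vertices lies in the family of some vertex of $\K$ in $\G_1$ if and only if it does so in $\G_2$.
\end{enumerate}
Then experiment $\W$ has the same responses for both graphs, and $\IM_r(\G_1^\W)=\IM_r(\G_2^\W)$ for $r\in\{d,\sigma\}$.
\end{lemma}

\begin{proof}
By (iii), the union of the families of the vertices of $\K$ is the same in both graphs. By (ii), each member of this union is an ancestor of all of $\K$ in both $\G_1^\W$ and $\G_2^\W$. These two graphs share all edges whose head is outside $\K$. Hence every edge of either graph can be replaced by a directed path in the other. They therefore have the same ancestor relation, the same responses and the same SCCs.

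The set $\K$ lies within one SCC, so each SCC has the same outside parents in both graphs, and (F1) settles $r=\sigma$. A set closed under taking ancestors contains all of $\K$ or none of it. By (i) and (iii), the undirected graphs in (F2) then coincide, which settles $r=d$.
\end{proof}

\subsection{Cheap Verification Does Not Imply Cheap Search}

In Setting S, the \emph{verification number} $\nu(\G)$ is the least number of experiments whose outcomes distinguish $\G$ from every other DG on $\V$. It is the cyclic version of the benchmark of \citet{choo2022}.

\begin{theorem}\label{thm:ratio}
In Setting S there is a class of DGs on $n$ vertices, all with $\nu(\G)\le4$, that cannot be learned with fewer than $n/12$ experiments.
\end{theorem}

\begin{proof}
Let $\V=\{X_1,\dots,X_n\}$. For $b\in\{\mathsf{left},\mathsf{right}\}^n$, define $\G_b$ by
\[
\Pa(X_i)=\{X_j:j<i\}\ \text{ if } b_i=\mathsf{left},\qquad
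\Pa(X_i)=\{X_j:j>i\}\ \text{ if } b_i=\mathsf{right}.
\]
Different sequences give different graphs.

\emph{Verification.} Partition $\V$ into four free sets according to $b_i$ and the parity of $i$. Let $\W$ be a set of type $\mathsf{left}$; the other type is symmetric. Suppose $\G'$ has the same outcome as $\G_b$ on $\W$, and hence the same responses. If $X_i,X_j\in\W$ and $i<j$, then $X_{i+1}\notin\W$ and $X_{i+1}\in\bA_\W(X_j)\setminus\bA_\W(X_i)$. So $\G'$ has no edge $X_j\to X_i$. Listing $\V\setminus\W$ first and then $\W$ in increasing order thus gives a topological order of both intervened graphs. By (F3), the vertices of $\W$ have the same parents in $\G'$ and $\G_b$. Hence $\nu(\G_b)\le4$.

\emph{Search.} Draw $b$ uniformly. When the algorithm chooses $\W$, reveal the entries of $b$ on $\W$ in increasing order up to the first $\mathsf{right}$, and in decreasing order up to the first $\mathsf{left}$. We claim that these entries determine the outcome. This is clear if the two scans cover $\W$. Otherwise they stop at indices $a<z$ with $b_a=\mathsf{right}$ and $b_z=\mathsf{left}$. Let $\K=\{X_i\in\W:a\le i\le z\}$. Each of $X_a,X_z$ has all other vertices of $\K$ as parents. Whatever its entry, each remaining vertex of $\K$ has $X_a$ or $X_z$ as a parent, and its family is contained in that of $X_a$ or $X_z$. So $\K$ is strongly connected, and Lemma~\ref{lem:mask} proves the claim.

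Each newly revealed entry ends its scan with probability $1/2$. Hence $\tau$ experiments reveal at most $4\tau$ entries in expectation, and they reveal all $n$ with probability at most $4\tau/n$. If an entry stays hidden, the output is correct with probability at most $1/2$. The success probability is therefore at most $1/2+2\tau/n$, which is below $2/3$ for $\tau<n/12$.
\end{proof}

By \eqref{eq:response}, the $n$ experiments $\W=\{Y\}$ learn every DG. So the optimal competitive ratio against $\nu$ is $\Theta(n)$, and the trivial design attains it. Useful guarantees must be stated in terms of other properties of the graph.

\section{Lower Bounds on the Number of Experiments}\label{sec:lower}

\subsection{A Quadratic Bound for Cyclic Graphs}

The hard graphs have $k^2$ vertices and two kinds of edges. Sparse random edges force an informative free set to have at most about $k$ vertices. Dense edges, governed by a hidden coloring, then mask all but roughly a $1/k$ fraction of that set.

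\begin{theorem}\label{thm:quadratic}
In both settings, learning the class of DGs with $k^2$ vertices and $\chi\le80k$ requires $\Omega(k^2/\log^2k)$ experiments.
\end{theorem}

\begin{proof}
Let $k$ be large, $n=k^2$, $s=1000\ell$, and $\tau=\lfloor n/(2000s^2)\rfloor$.

\medskip\noindent\emph{Step 1: a set system.}
We choose a set $C_X\subseteq[k]$ for each $X\in\V$. Call a color $c\in[k]$ \emph{rare} in $\bS\subseteq\V$ if $c\in C_X$ for fewer than $|\bS|/4$ vertices $X\in\bS$. We require:
\begin{enumerate}[label=(\alph*),nosep]
\item $|C_X|\le2k/3$ for all $X$, and each color lies in at most $2n/3$ of the sets;
\item $|(C_X\cap C_{X'})\setminus C_Z|\ge k/10$ whenever $Z\notin\{X,X'\}$, where $X=X'$ is allowed;
\item if $|\bS|\ge s$, then fewer than $s$ colors are rare in $\bS$.
\end{enumerate}
Independent uniformly random subsets satisfy (a) and (b) with probability $1-o(1)$, by Hoeffding's inequality. In a fixed set of size $w$, the colors are rare independently, each with probability at most $e^{-w/8}$. So (c) fails with probability at most
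\[
\sum_{w\ge s}n^wk^se^{-sw/8}\le\sum_{w\ge s}e^{2w\ell-125w\ell}=o(1).
\]
Fix sets that satisfy (a)--(c).

\medskip\noindent\emph{Step 2: a random graph.}
Independently for each $Y$, draw $c(Y)$ uniformly from $[k]\setminus C_Y$. Independently of these colors, let $\Gamma$ contain each ordered pair of distinct vertices independently with probability $1/k$. The graph $\G$ has the edge $X\to Y$ if $c(Y)\in C_X$ or $(X,Y)\in\Gamma$.

We check that $\chi(\G)\le80k$ with probability $1-o(1)$. Since $c(X)\notin C_X$, all edges inside a class of $c$ come from $\Gamma$. By (a), each class has expected size at most $3k$, so with probability $1-o(1)$ all classes have size at most $6k$. Condition on such colors. For $u\le 6k$, the expected number of $u$-subsets of a given class that span at least $40u$ edges is at most
\[
\Big(\frac{6ek}{u}\Big)^{u}\Big(\frac{eu}{40k}\Big)^{40u}\le 2^{-u}\Big(\frac{u}{6k}\Big)^2 .
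\]
The sum over $u$ and over the $k$ classes is $O(1/k)$. If no such subset exists, every nonempty subgraph of a class has a vertex of degree below $80$, so each class can be colored with $80$ colors.

It now suffices to show that a deterministic algorithm with $\tau$ experiments outputs this random $\G$ with probability at most $1/10+o(1)$. Indeed, the same bound then holds for randomized algorithms by averaging, whereas an algorithm that learns the class succeeds with probability at least $2/3-o(1)$.

\medskip\noindent\emph{Step 3: a simulated run.}
We answer the algorithm while inspecting little of $\G$. To \emph{expose} $Y$ is to inspect $c(Y)$ and all pairs of $\Gamma$ that end in $Y$. To \emph{test} a color $c$ at an unexposed vertex $Y$ is to inspect whether $c(Y)=c$. Let $Q_Y$ be the set of colors tested at $Y$ so far. We expose $Y$ as soon as a test at $Y$ is positive or $|Q_Y|>k/20$.

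Given an experiment $\W$, let $\bS$ be the set of its unexposed vertices.
\begin{enumerate}[label=(\arabic*),nosep]
\item If $|\bS|<s$, expose all of $\bS$.
\item If $s\le|\bS|\le sk$, test each color that is rare in $\bS$ at each vertex of $\bS$, one test at a time, skipping vertices that have become exposed. If this exposes more than $|\bS|/8$ vertices, expose all of $\bS$.
\item If $|\bS|>sk$, inspect nothing.
\end{enumerate}
Let $\K$ be the part of $\bS$ that is still unexposed. Return the outcome of $\W$ for the graph $\widetilde\G$ in which exposed vertices have their true parents and each unexposed vertex has all other vertices as parents.

The simulated run depends only on what has been inspected. Conditionally on that, the colors of the unexposed vertices $Z$ are independent and uniform on $[k]\setminus(C_Z\cup Q_Z)$. The pairs of $\Gamma$ that end in unexposed vertices keep their original law and are independent of these colors. By (b), for every unexposed $Z\notin\{X,X'\}$,
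\begin{equation}\label{eq:child}
\Pr\big[c(Z)\in C_X\cap C_{X'}\ \big|\ \text{inspections so far}\big]\ge\frac{k/10-k/20}{k}=\frac1{20}.
\end{equation}

\medskip\noindent\emph{Step 4: the simulated outcomes are the true ones.}
Consider one experiment, and condition on all inspections up to and including those made for it. If $\K=\varnothing$, the returned outcome is correct. Otherwise, call a triple $(X,X',Y)\in\V\times\V\times\K$ \emph{linked} if some $Z\in\K$ satisfies $X\to Z$, $X'\to Z$ and $Z\to Y$ in $\G$.

In case (2), condition also on $c(Y)$. This color is not rare in $\bS$, because $Y$ is unexposed. Hence at least $|\bS|/4-|\bS|/8\ge s/8$ vertices $Z\in\K$ have $c(Y)\in C_Z$. They differ from $Y$ and are parents of $Y$. By \eqref{eq:child} and independence, the triple is not linked with probability at most $\exp(-(s/8-2)/20)\le n^{-6}$.

In case (3), each $Z\in\K\setminus\{X,X',Y\}$ independently has $(Z,Y)\in\Gamma$ and $c(Z)\in C_X\cap C_{X'}$ with probability at least $1/(20k)$. The triple is not linked with probability at most $\exp(-(sk-3)/(20k))\le n^{-6}$.

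If all triples are linked, then $\G[\K]$ is strongly connected and every pair of vertices lies in the family of a vertex of $\K$. The same is true in $\widetilde\G$, so the returned outcome is correct by Lemmas~\ref{lem:model} and~\ref{lem:mask}. There are at most $n^3$ triples and $\tau\le n$ experiments. Hence the simulated run coincides with the real run with probability at least $1-n^{-2}$.

\medskip\noindent\emph{Step 5: few vertices are exposed.}
By (c), there are at most $\tau s^2k$ tests. Each is positive with conditional probability at most $1/(k/3-k/20)\le4/k$. At most $20\tau s^2$ vertices receive more than $k/20$ tests. So tests expose at most $24\tau s^2$ vertices in expectation. The last rule of case (2) multiplies this count by at most $8$, and case (1) adds at most $\tau s$. The expected number of exposed vertices is thus at most $200\tau s^2\le n/10$.

With probability at least $9/10$, some vertex $Y$ is therefore never exposed. Condition on all inspections, which fix the simulated output, and on $c(Y)$. By (a), at least $n/3-1$ possible edges into $Y$ are decided by uninspected pairs of $\Gamma$. The output gets all of them right with probability at most $(1-1/k)^{n/3-1}=o(1)$. Together with Step 4, this bounds the success probability by $1/10+o(1)$.
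\end{proof}

\subsection{A Bound for Every Graph under Confounding}

For a DG $\HH$, let $\HH^+$ be obtained by adding a new vertex $Z$ with an edge to every vertex of $\HH$. Let $\HH^+_Y$ be $\HH^+$ without the edge $Z\to Y$. Let $\Src(\W)$ be the set of vertices of $\HH$ that lie in $\W$ and have no $\HH$-parent in $\W$. This set is independent in $\HH$.

\begin{lemma}\label{lem:apex}
If $Y\notin\Src(\W)$, then $\HH^+$ and $\HH^+_Y$ have the same responses to $\W$. Moreover, suppose that an algorithm in Setting L outputs $\HH^+$ within $\tau$ experiments with probability at least $2/3$ on $\M_{\HH^+}$, and is correct with probability at least $2/3$ on $\M_{\HH^+_Y}$. Then on $\M_{\HH^+}$, with probability at least $1/3$, one of its first $\tau$ experiments has $Y\in\Src(\W)$.
\end{lemma}

\begin{proof}
If $Y\notin\W$, the experiment deletes the edge $Z\to Y$. Otherwise $Y$ has an $\HH$-parent $X\in\W$, and both intervened graphs contain $Z\to X\to Y$. In either case the ancestor relations agree, and so do the responses.

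Now run the algorithm on both models with the same random choices. By Lemma~\ref{lem:model}, the runs agree until an experiment has $Y\in\Src(\W)$. If this happened among the first $\tau$ experiments with probability below $1/3$, the algorithm would output $\HH^+$ on $\M_{\HH^+_Y}$ with probability above $1/3$.
\end{proof}

\begin{theorem}\label{thm:linear}
The following hold in Setting L.
\begin{enumerate}[label=(\alph*),nosep]
\item For every DG $\HH$, a collection of experiments that distinguishes $\M_{\HH^+}$ from all admissible models with other graphs has at least $\chi(\HH)$ members.
\item Learning the DAGs on $q$ vertices requires at least $(q-1)/3$ experiments.
\item A non-adaptive algorithm needs at least $(n-1)/3$ experiments to learn the DGs on $n$ vertices with $\chi\le3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:apex}, the independent sets $\Src(\W)$ must cover $\HH$.

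(b) Let $\HH$ be a complete DAG on $q-1$ vertices. Each $\Src(\W)$ has at most one element, while by Lemma~\ref{lem:apex} these sets cover at least $(q-1)/3$ vertices in expectation.

(c) Assign $n-1$ vertices to two sides by fair coins, and let $\HH$ have all edges between the sides, in both directions. A fixed $\W$ with $w$ vertices of $\HH$ has $\mathbb E|\Src(\W)|=w2^{1-w}\le1$. Conclude as in (b).
\end{proof}

\section{Adaptive Experiment Design}\label{sec:design}

The design has three stages. The first finds the SCCs, the second the edges inside them, and the third the edges between them. We use a routine \textsc{Color} that colors a given graph. In this section it uses the least possible number of colors.

\subsection{Stage 1: Strongly Connected Components}

This stage follows \citet{kocaoglu2017} and \citet{mokhtarian2023}. Label the vertices by distinct $\ell$-bit strings. For each position and each bit value, leave free the vertices with that value in that position. For all $X\ne Y$, one of these $2\ell$ free sets contains $Y$ but not $X$. Draw $X\to Y$ whenever $X\in\bA_\W(Y)$ in one of these experiments. By \eqref{eq:response}, the resulting graph contains $\G$, and it is contained in the transitive closure of $\G$. It therefore gives the SCCs of $\G$ and a topological order of them.

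A directed path between two vertices of an SCC stays in that SCC. Hence the response of $Y$ in $\Gf$ is the intersection of $\bA_\W(Y)$ with the SCC of $Y$. From now on, every experiment also provides the responses of $\Gf$.

\subsection{Stage 2: Edges inside the Components}

In this subsection $\HH$ is any DG on $\V$ whose responses we can obtain, and parents and responses refer to $\HH$. We will apply the result to $\HH=\Gf$.

The plan is to learn the parents of a small random sample, color the sample, and compress the coloring into a short description of sets in which vertices have few parents. Because the description is short, it remains valid for most vertices outside the sample. We can then learn a sample twice as large at the same cost.

We start with a standard subsampling procedure. For $\bS\subseteq\V$ and an integer $h\ge0$, $\textsc{Probe}(\bS,h)$ performs $30(h+2)\ell$ independent experiments. In each, every vertex of $\bS$ is free independently with probability $1/(h+2)$, and no other vertex is free. For $Y\in\bS$ it returns
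\[
\bP(Y)=(\V\setminus\{Y\})\cap\bigcap_{\W\ni Y}\big(\W\cup\bA_\W(Y)\big),
\]
where the intersection is over the experiments performed.

\begin{lemma}\label{lem:probe}
Always $\bP(Y)\supseteq\Pa(Y)$. With probability at least $1-n^{-9}$, equality holds for all $Y\in\bS$ with $|\Pa(Y)\cap\bS|\le h$.
\end{lemma}

\begin{proof}
The inclusion follows from \eqref{eq:response}. Let $Y$ have at most $h$ parents in $\bS$, and let $X\ne Y$ be a non-parent. By \eqref{eq:response}, an experiment excludes $X$ from $\bP(Y)$ if $Y$ is free while $X$ and the parents of $Y$ are not. This has probability at least
\[
\frac1{h+2}\Big(1-\frac1{h+2}\Big)^{h+1}\ge\frac1{e(h+2)} .
\]
So $X$ survives with probability at most $e^{-30\ell/e}\le n^{-11}$. Sum over the pairs $(X,Y)$.
\end{proof}

Let $\N$ be the set of vertices whose parents have not yet been recorded, let $m=|\N|$, and let $k\le n$ be the current guess for the number of colors.

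\begin{definition}[Template]
A \emph{template} is a set $T\subseteq\N\times[k]$. Its \emph{pools} are
\[
\bU_c(T)=\N\setminus\bigcup_{Y:\,(Y,c)\in T}\Pa(Y),\qquad c\in[k].
\]
For $D>0$, the set $\Cov(T,D)$ of \emph{covered} vertices consists of all $Y\in\N$ for which some $c\in[k]$ satisfies $Y\in\bU_c(T)$ and $|\Pa(Y)\cap\bU_c(T)|\le D$.
\end{definition}

The pools may overlap and need not be independent. They are computed from the parents of the vertices in the template, so membership in them is known even for vertices whose own parents are not.

\begin{lemma}[Compression]\label{lem:compress}
Given $D>0$, a set $\K\subseteq\N$, the parents of its vertices, and a coloring $\varphi:\K\to[k]$ of $\HH[\K]$, one can compute in polynomial time a template $T\subseteq\K\times[k]$ with $|T|\le km/D$ and $\K\subseteq\Cov(T,D)$.
\end{lemma}

\begin{proof}
Start with $T=\varnothing$. While some $Y\in\K$ has more than $D$ parents in $\bU_{\varphi(Y)}(T)$, add $(Y,\varphi(Y))$ to $T$. The sum $\sum_c|\bU_c(T)|$ starts at $km$ and drops by more than $D$ at each step, so $|T|\le km/D$. No vertex of $\K$ is a parent of a vertex of $\K$ with the same color. Hence each $Y\in\K$ stays in $\bU_{\varphi(Y)}(T)$, and it is covered when the process stops.
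\end{proof}

\begin{lemma}[Generalization]\label{lem:general}
Fix $\bM\subseteq\N$, numbers $D,a>0$ and an integer $t\ge1$. Let $\K$ contain each element of $\bM$ independently with probability $p$. With probability at least $1-(km+1)^te^{-pa}$, every template $T$ with $|T|\le t$ and $\K\subseteq\Cov(T,D)$ satisfies $|\bM\setminus\Cov(T,D)|\le a$.
\end{lemma}

\begin{proof}
There are at most $(km+1)^t$ templates of size at most $t$. For each of them, the set $\bM\setminus\Cov(T,D)$ is determined by $\HH$ and does not depend on $\K$. If it has more than $a$ elements, $\K$ avoids it with probability at most $e^{-pa}$.
\end{proof}

Neither lemma requires the coloring of the sample to extend to the whole graph. Algorithm~1 combines them. We call an iteration of line 2 a \emph{phase} and an iteration of line 3 a \emph{level}.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} Learning a DG $\HH$ from its responses
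\smallskip\hrule
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Set $k\gets1$ and $\N\gets\V$.
\item While $\N\ne\varnothing$: set $m\gets|\N|$, $h\gets32k\ell^2$, $T\gets\varnothing$, and run line 3.
\item For $j=0,1,2,\dots$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Set $D\gets m/2^j$ and $p\gets\min\{1,h/D\}$. Let $\bR$ contain each vertex of $\N$ independently with probability $p$.
\item Run $\textsc{Probe}(\bR\cap\bU_c(T),2h)$ for each $c\in[k]$. Let $\bP(Y)$ be the intersection of the sets returned for $Y$.
\item Let $\K$ be the set of $Y\in\bR$ such that $Y\in\bU_c(T)$ and $|\bP(Y)\cap\bU_c(T)|\le D$ for some $c$. Use $\bP(Y)$ as the parent set of each $Y\in\K$.
\item If $p=1$, record these parent sets, set $\N\gets\N\setminus\K$, and end the phase.
\item Run \textsc{Color} on $\HH[\K]$. If it uses more than $k$ colors, set $k\gets\min\{2k,n\}$ and end the phase.
\item Replace $T$ by the template that Lemma~\ref{lem:compress} gives for $\K$ with threshold $D/2$.
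\end{enumerate}
\item Return the recorded parent sets.
\end{enumerate}
\hrule\medskip

\begin{proposition}\label{prp:core}
With probability at least $1-1/n$, Algorithm~1 returns $\HH$ after $O(\chi(\HH)^2\log^5n)$ experiments.
\end{proposition}

\begin{proof}
Consider level $j$ of a phase. Condition on the past, and suppose that all parent sets used so far are correct, so that the algorithm has the true pools of its template $T$. Let $\bM_j=\Cov(T,D)$. This set is fixed before $\bR$ is drawn. We show that with probability at least $1-3n^{-8}$:
\begin{enumerate}[label=(\Alph*),nosep]
\item $\K=\bR\cap\bM_j$, and $\bP(Y)=\Pa(Y)$ for all $Y\in\K$;
\item if line 3(f) is reached, then $|\bM_{j+1}|\ge|\bM_j|-m/(2\ell)$.
\end{enumerate}

\emph{Proof of (A).} Since $\bP(Y)\supseteq\Pa(Y)$, we always have $\K\subseteq\bR\cap\bM_j$. For each $Y\in\bM_j$, fix a pool that contains $Y$ and at most $D$ of its parents. The number of these parents that fall in $\bR$ is binomial with mean at most $pD\le h$. By the Chernoff bound, it exceeds $2h$ with probability at most $e^{-h/3}\le n^{-10}$. Now apply Lemma~\ref{lem:probe} to the $k$ probes. Except with probability $n\cdot n^{-10}+kn^{-9}\le2n^{-8}$, every $Y\in\bR\cap\bM_j$ has $\bP(Y)=\Pa(Y)$ and hence lies in $\K$.

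\emph{Proof of (B).} Here $p<1$, so $pm=h2^j$. Apply Lemma~\ref{lem:general} to the random subset $\bR\cap\bM_j$ of $\bM_j$, with threshold $D/2$, $t=k2^{j+1}$ and $a=m/(2\ell)$. As $km+1\le e^{3\ell}$, its conclusion fails with probability at most
\[
\exp\!\big(6k\ell\,2^j-16k\ell\,2^j\big)\le n^{-10}.
\]
If (A) holds, the new template covers $\bR\cap\bM_j$ and has size at most $2km/D=t$, by Lemma~\ref{lem:compress}. So it covers all but $a$ vertices of $\bM_j$, which gives (B).

\emph{Counting.} Suppose (A) and (B) hold at every level. Then all recorded parent sets are correct. Each phase starts with $\bM_0=\N$. It has at most $\ell$ levels with $p<1$, because $p<1$ implies $2^j<m$. If the phase reaches $p=1$ at level $j$, then $\K=\bM_j$ and $|\bM_j|\ge m-\ell\cdot m/(2\ell)=m/2$. Hence at most $\ell+1$ phases end in line 3(d). At most $\ell$ phases end in line 3(e). The value of $k$ is raised only when $k<\chi(\HH)$, so $k<2\chi(\HH)$ throughout.

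There are thus at most $(2\ell+1)(\ell+1)\le2n^2$ levels, and the probability that (A) or (B) ever fails is at most $6n^{-6}\le1/n$. Each level performs $30k(2h+2)\ell=O(k^2\ell^3)$ experiments. The total is $O(\chi(\HH)^2\ell^5)$.
\end{proof}

Stage 2 runs Algorithm~1 on $\Gf$ and interrupts it if it has not finished after $\zeta$ experiments. In that case we switch to the idea behind the lifted separating systems of \citet{mokhtarian2023}. For $i\in[\zeta]$, leave free the $i$-th vertex of every SCC that has one. These free sets are independent in $\Gf$ and cover $\V$, so they reveal $\Gf$ by \eqref{eq:response}. With probability at least $1-1/n$, Stage 2 therefore learns $\Gf$ with $O(\min\{\zeta,\chif^2\log^5n\})$ experiments.

\subsection{Stage 3: Edges between the Components}

\begin{lemma}\label{lem:between}
Given $\Gf$ and a topological order of the SCCs, one can learn $\G$ with $\chif$ experiments in Setting S, and with at most $\chi\ell$ experiments in Setting L.
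\end{lemma}

\begin{proof}
\emph{Setting S.} Color $\Gf$ with $\chif$ colors, and use each color class as a free set $\W$. Every edge of $\G$ within $\W$ joins different SCCs. Hence $\G^\W$ is a DAG, and we know a topological order of it: first $\V\setminus\W$, then $\W$ in the order of the SCCs. By (F3), the outcome gives the parents of every vertex of $\W$.

\emph{Setting L.} Call a union of consecutive SCCs an \emph{interval}. A directed path between two vertices of an interval stays inside it. We maintain a partition of $\V$ into intervals whose induced subgraphs are known, starting with the SCCs. In each round, group the intervals into consecutive pairs $(\bJ,\bJ')$, with $\bJ$ before $\bJ'$ and at most one interval left over. Color each known graph $\G[\bJ']$ with at most $\chi$ colors. For each color $c$, let $\W_c$ be the union, over all pairs, of the $c$-th color class of $\bJ'$, and perform experiment $\W_c$.

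Let $X\in\bJ$ and $Y\in\W_c\cap\bJ'$. On a directed path of length at least two from $X$ to $Y$ in $\G^{\W_c}$, the vertex before $Y$ would lie in $\W_c\cap(\bJ\cup\bJ')$. This set is the color class of $Y$, so no such path exists. Hence $\bA_{\W_c}(Y)\cap\bJ=\Pa(Y)\cap\bJ$. As there are no edges from $\bJ'$ to $\bJ$, we now know $\G[\bJ\cup\bJ']$ and merge the pair. After at most $\ell$ rounds, one interval remains.
\end{proof}

Adding the costs of the three stages, and using $\chif\le\zeta$, proves our main result.

\begin{theorem}\label{thm:main}
There is an adaptive randomized algorithm that is given only $\V$ and, for every DG $\G$, with probability at least $1-1/n$ outputs $\G$ after
\begin{align*}
&O\big(\min\{\zeta,\ \chif^2\log^5n\}+\log n\big) &&\text{experiments in Setting S,}\\
&O\big(\min\{\zeta,\ \chif^2\log^5n\}+\chi\log n\big) &&\text{experiments in Setting L.}
\end{align*}
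In Setting L it uses only marginal independence tests between an intervened and a free variable.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $1\le k\le z\le n$ and $\max\{2,k\}\le q\le n$. The least number of experiments that learns the class of DGs on $n$ vertices with $\zeta\le z$, $\chif\le k$ and $\chi\le q$ is
\[
\widetilde\Theta\big(\min\{z,k^2\}\big)\ \text{ in Setting S},\qquad
\widetilde\Theta\big(\min\{z,k^2\}+q\big)\ \text{ in Setting L}.
\]
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. Our lower bounds survive the addition of isolated vertices, since the outcomes for the larger graph can be computed from those for the smaller one. Apply Theorem~\ref{thm:quadratic} with the parameter $\lfloor\min\{k/80,\sqrt z\}\rfloor$. If this parameter is below a fixed constant, then $\min\{z,k^2\}=O(1)$, and it is enough that one experiment is needed. In Setting L, also apply Theorem~\ref{thm:linear}(b).
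\end{proof}

\begin{remark}
Up to polylogarithmic factors, the bound $\zeta$ of \citet{mokhtarian2023} is thus optimal exactly when the SCCs may have chromatic number $\sqrt\zeta$ or more. In Setting L there is also a guarantee for individual graphs. By Theorem~\ref{thm:linear}(a), on every model $\M_{\HH^+}$ our algorithm uses at most the square of the number of experiments needed for verification, up to polylogarithmic factors.
\end{remark}

\section{Polynomial-time Experiment Design}\label{sec:time}

All steps of the design other than \textsc{Color} take polynomial time. Optimality of \textsc{Color} was used only to bound the number of colors it returns. Suppose it uses at most $\kappa_{\mathrm{fb}}$ colors on the induced subgraphs of $\Gf$, and at most $\kappa$ on those of $\G$. Coloring each SCC separately ensures $\kappa_{\mathrm{fb}}\le\zeta$. Then Theorem~\ref{thm:main} holds with $\kappa_{\mathrm{fb}}$ and $\kappa$ in place of $\chif$ and $\chi$. For example, DGs with a bipartite skeleton are learned in polynomial time with $O(\log^5n)$ experiments, under arbitrary confounding.

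In general, coloring cannot be avoided. We state this for algorithms that are given the responses. By Lemma~\ref{lem:model}, nothing more is guaranteed to be available in Setting L.

\begin{proposition}\label{prp:hard}
Suppose a randomized polynomial-time algorithm, given responses, outputs every DG $\G$ within $\tau(\G)$ experiments with probability at least $2/3$. Then every DG $\HH$ on $n$ vertices can be colored with $O(\tau(\HH^+)\log n)$ colors in randomized polynomial time. In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are no constants $a\ge1$ and $\varepsilon>0$ for which $\tau(\G)=O(\chi(\G)^an^{1-\varepsilon})$.
\end{proposition}

\begin{proof}
The responses of $\HH^+$ can be computed from $\HH$ in polynomial time. Simulate $O(\log n)$ independent runs on $\HH^+$. By Lemma~\ref{lem:apex}, with high probability the independent sets $\Src(\W)$ from the first $\tau(\HH^+)$ experiments of these runs cover $\HH$. Try every cutoff on the number of experiments and keep the smallest cover. It yields a coloring with $O(\tau(\HH^+)\log n)$ colors, and with at most $n$.

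Assume the stated bound on $\tau$. If $\chi(\HH)\ge n^{\varepsilon/(2a)}$, this coloring is within a factor $n^{1-\varepsilon/(2a)}$ of optimal. Otherwise it has $O(n^{1-\varepsilon/2}\log n)$ colors. But for every $\delta>0$, approximating the chromatic number within $n^{1-\delta}$ is NP-hard \citep{zuckerman2007}.
\end{proof}

\section{Related Work}\label{sec:related}

We group the closest earlier results by the kind of model and guarantee that they consider.

\begin{itemize}[leftmargin=*]
\item \textbf{Acyclic models.} Logarithmic designs for unconfounded DAGs are due to \citet{eberhardt2005} and \citet{hauser2014}. With confounders, \citet{kocaoglu2017} learn the directed edges with $O(\Delta\log^2n)$ experiments, where $\Delta$ is the maximum degree, or with $O(\log n+\lambda)$, where $\lambda$ is the length of a longest directed path. Since $\chi\le1+\min\{\Delta,\lambda\}$, the acyclic case of Theorem~\ref{thm:main} recovers the first bound, and the second up to a logarithmic factor. \citet{addanki2020} study other parameters and cost models.

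\item \textbf{Cyclic models.} For linear models with cycles and confounders, it suffices to separate every ordered pair of variables in some experiment \citep{hyttinen2012}. \citet{sharifian2025} give adaptive designs for linear non-Gaussian models. The nonparametric designs closest to ours are those of \citet{mokhtarian2023} and \citet{xu2025}. Both are near-optimal in the worst case for their parameters, and both are linear in $n$ on strongly connected graphs. \citet{xu2025} also locate confounders, in later stages that start from the directed edges. We do not address that task.

\item \textbf{Instance-wise guarantees.} Following \citet{squires2020}, \citet{choo2022} characterized the verifying sets of DAGs and gave a search algorithm that is $O(\log n)$-competitive for single-variable interventions. \citet{choo2023} found a linear gap for DAGs when only a prescribed subset of the edges must be oriented. Theorem~\ref{thm:ratio} concerns recovery of the whole graph, with experiments of any size.
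\end{itemize}

Several of our tools have precedents. \textsc{Probe} adapts the random experiments of \citet{kocaoglu2017}. Similar subsampling is used to reconstruct undirected graphs by \citet{konrad2024} and by \citet{harviainen2025}, whose bounds depend on sparsity parameters such as degree and degeneracy. These parameters can be linear in $n$ for bipartite graphs. Describing an independent set through the neighborhoods of a few of its members goes back to \citet{kleitman1982}, and related arguments underlie colorability testing \citep{goldreich1998,alon2002}. Lemma~\ref{lem:compress} is a version that uses only parent sets. Lemma~\ref{lem:general} is the Occam bound of \citet{blumer1987}. To our knowledge, the iteration of these steps into an exact learning algorithm and the quadratic lower bound are new.

\section{Conclusion and Future Work}\label{sec:conclusion}

A large feedback component does not by itself make a causal graph expensive to learn. Up to polylogarithmic factors, the worst-case cost of feedback is the smaller of the component size and the square of its chromatic number, and confounding adds the chromatic number of the whole graph. The verification number, which is an accurate benchmark for DAGs, can be smaller than the cost of search by a linear factor. The following questions remain.

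\begin{itemize}[leftmargin=*]
\item Our bounds are asymptotic and assume exact independence tests. We have not optimized constants or logarithmic factors, and the design would need such tuning to compete at moderate $n$.
\item Algorithm~1 intervenes on most variables at once. The trade-off between the number and the size of experiments for graphs of given chromatic number is open. So is the existence of a deterministic algorithm with similar guarantees.
\item The lower bounds in Setting L apply to all methods. Those in Setting S, like the bounds of \citet{mokhtarian2023}, apply to methods based on the conditional independences within each experiment. We have not determined how many experiments can be saved, in the absence of confounders, by using the full distributions.
\end{itemize}

\end{document}
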